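# Greedy Edge Insertion Is Asymptotically Optimal for Sublinear-Budget Coreness Maximization in Two Random Network Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Budget Limited Coreness Maximization (BLCM) asks for $b$ new edges that raise the total coreness of a graph as much as possible. The problem is hard in the worst case and its objective is not submodular. We solve it to first order, for every budget $1\le b=o(n)$, in two standard network models. On an Erdős–Rényi graph of constant mean degree $c>1$, where $c$ is not a core threshold, the optimal gain is asymptotic to an explicit constant times $b\ln(n/b)$. On a preferential attachment multigraph grown from a clique with $d\ge2$ edges per new vertex, it is asymptotic to an explicit constant times $(b\ln(n/b))^{\gamma}n^{1-\gamma}$, with an explicit $\gamma\in(0,1)$. In both models, inserting the best single edge $b$ times achieves a $1-o(1)$ fraction of the optimum with high probability. In the second model we also attain this ratio in subquadratic time, and we show that leader-centric insertion loses at least a constant factor.

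## Keywords

$k$-core, Coreness Maximization, Greedy Algorithm, Random Graphs, Preferential Attachment

## 1 Introduction

The coreness of a user is a common measure of engagement in a social network. A platform that can create a few connections therefore faces two questions: how much coreness can $b$ edges buy, and how can the right edges be found?

The paper *Coreness Maximization through Budget-Limited Edge Insertion* [1] formalized these questions as the BLCM problem. It showed that BLCM is NP-hard, APX-hard and not submodular. Its authors concluded that edges should be chosen in combinations, and designed leader-centric and group-centric heuristics. These do well in experiments, but they have no approximation guarantee, and the optimum could be computed for comparison only on 50-vertex samples.

We answer both questions for a static network model and a growing one. The results hold for every budget $1\le b=o(n)$.

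- **Static networks.** On $G(n,c/n)$, with $c>1$ fixed and not a core threshold, the optimum is a constant times $b\ln(n/b)$. For $c=4$ it is about $5.47\,b\ln(n/b)$.
- **Growing networks.** On preferential attachment multigraphs with a fixed number $d\ge2$ of edges per new vertex, even one edge has polynomial gain. For the Barabási–Albert rule with $d=2$, the optimum is about $1.458\,(2b\ln(n/b))^{2/3}n^{1/3}$.
- **Greedy insertion is optimal to first order in both.** In these models, coordinating several insertions improves only lower-order terms.

The main difficulty is that the edges are chosen after the graph is seen. Every upper bound must hold for all edge sets at once, and for all core levels. In the static model we show that each connected piece of a cascade consumes an edge endpoint, and we count these pieces at their exact exponential rate. In the growing model we show that the gain is, uniformly over all solutions, close to a concave function of one coverage function.

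To our knowledge, these are the first approximation guarantees for BLCM on these models. They also give the optimum of $k$-core maximization [4, 5] at the levels that carry the gain. The behavior of the related anchored problem on random graphs was raised as an open question in [3]. We build on the local description of random cores [8–11] and on the analysis of a single typical vertex by Janson and Lo [15]. Appendix B says what is taken from each.

## 2 Problem Definition and Main Results

### 2.1 Problem Definition

Let $C^k(G)$ be the $k$-core of $G=(V,E)$, that is, the largest vertex set inducing minimum degree at least $k$. Let $core(v,G)=\max\{k:v\in C^k(G)\}$. For a set $D$ of non-edges with endpoint set $V(D)$, the **coreness gain** is

$$g(D)=\sum_{v}\big(core(v,G+D)-core(v,G)\big)=\sum_{k\ge1}|S_k|,\qquad S_k=C^k(G+D)\setminus C^k(G).$$

**Problem Statement.** Given $G$ and $b$, find $D$ attaining $\mathrm{OPT}=\max_{|D|\le b}g(D)$.

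The **greedy algorithm** starts from $D_0=\emptyset$. It obtains $D_{j+1}$ from $D_j$ by adding a non-edge of largest marginal gain, with ties broken arbitrarily. Write $\mathrm{GRD}=g(D_b)$.

Throughout, $b=b(n)$ satisfies $1\le b=o(n)$, so that

$$L=\ln(n/b)\to\infty .$$

Model parameters are fixed, and "whp" means with probability tending to 1.

### 2.2 Static Networks

Let $G=G(n,c/n)$. For $k\ge2$, the threshold for a linear-size $k$-core is

$$c_k=\inf_{\lambda>0}\frac{\lambda}{\Pr[\mathrm{Po}(\lambda)\ge k-1]} .$$

Assume $c>c_2=1$ and $c\ne c_k$ for all $k$. Let $K$ be the largest $k$ with $c>c_k$.

Let $p_k$ be the largest solution of $p=\Pr[\mathrm{Po}(cp)\ge k-1]$, and put $\varphi_k=\Pr[\mathrm{Po}(cp_k)\ge k]$. Both vanish for $k>K$. We use the theorem of Pittel, Spencer and Wormald [8], in the form of [9, Theorem 1.1]: $|C^k(G)|/n\to\varphi_k$ in probability, also when the mean degree only tends to $c$.

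For $2\le k\le K$ define, with $0^0=1$,

$$\pi_k=\frac{\Pr[\mathrm{Po}(cp_k)=k-1]}{p_k},\qquad e^{-I_k}=\frac{(k-1)^{k-1}}{(k-2)^{k-2}}\,\pi_k(1-\pi_k)^{k-2}. \tag{1}$$

Lemma A.1 shows that $I_2\ge\dots\ge I_K>0$.

**Theorem 2.1.** *Let $c>1$ with $c\neq c_k$ for all $k$, and let $1\le b=o(n)$. On $G(n,c/n)$, both $\mathrm{OPT}/(bL)$ and $\mathrm{GRD}/(bL)$ converge in probability to $2/I_K$.*

### 2.3 Growing Networks

Fix an integer $d\ge2$ and a real $\delta>-d$. The graph $\mathrm{PA}(n,d,\delta)$ starts from a clique on vertices $1,\dots,2d+1$, called the **seed**. Each later vertex sends $d$ edges to older vertices, one at a time. Each edge picks its target with probability proportional to the target's current degree plus $\delta$. Parallel edges are kept and count towards degrees. Remark 5.3 discusses simple graphs.

Put

$$\rho=d+\delta,\qquad \theta=2d+\delta,\qquad \beta=\frac{\rho}{\rho+1},\qquad \gamma=\frac{\theta}{d(\rho+1)}\in(0,1),$$

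$$\kappa=\Big(\frac{\rho+1}{\theta}\Big)^{\gamma}\,\frac{\Gamma(1-\gamma)\,\Gamma(\beta+\gamma)}{\Gamma(\beta)},\qquad z=\big(2(d-1)bL\big)^{\gamma}n^{1-\gamma}.$$

Since $n/(bL)=e^L/L\to\infty$, we have $bL=o(z)$ and $z=o(n)$.

**Theorem 2.2.** *Let $d\ge2$, $\delta>-d$ and $1\le b=o(n)$. On $\mathrm{PA}(n,d,\delta)$, both $\mathrm{OPT}/z$ and $\mathrm{GRD}/z$ converge in probability to $\kappa$.*

## 3 Gain Evaluation

### 3.1 Cascades in Static Networks

*Definition 3.1.* A **$k$-cascade** with **leader** $u$ is a connected set $T\subseteq V\setminus C^k(G)$ containing $u$, such that $u$ has at least $k-1$ neighbors in $T\cup C^k(G)$ and every other vertex of $T$ has at least $k$ neighbors there.

An edge between the leaders of two disjoint $k$-cascades brings both into the $k$-core. A general solution may do something much more complicated. We measure it by the number $r_k$ of connected components of $G[S_k]$.

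**Lemma 3.2.** *In every graph, $\sum_k r_k\le2|D|$.*

*Proof.* Order the vertices as core decomposition removes them from $G$. Coreness is nondecreasing in this order, and each $v$ has at most $core(v,G)$ later neighbors. Let $u$ be the first vertex of a component of $G[S_k]$. All its $G$-neighbors in $C^k(G+D)$ come later, so

$$core(u,G)<k\le core(u,G)+\deg_D(u).$$

Thus $u$ is first in a component for at most $\deg_D(u)$ values of $k$. Sum over $u$. □

The next two theorems concern the model of Section 2.2 and a fixed level $2\le k\le K$. They are proved in Appendix A.

**Theorem 3.3.** *For $0<\varepsilon<I_k$, whp every $D$ with $|D|\le b$ satisfies*
$$|S_k|\le\frac{(r_k+\varepsilon b)L}{I_k-\varepsilon}.$$

**Theorem 3.4.** *For $0<\varepsilon<1$, whp $G$ contains at least $bL^2$ disjoint $k$-cascades of size $\lfloor(1-\varepsilon)L/I_k\rfloor$.*

### 3.2 Cascades in Growing Networks

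Direct each edge of $\mathrm{PA}(n,d,\delta)$ towards its older endpoint. Let $\mathrm{cone}(A)$ be the set of non-seed vertices reachable from $A$, allowing paths of length zero. Put $f(A)=|\mathrm{cone}(A)|$.

**Lemma 3.5.** *For every $D$ we have $S_{d+1}=\mathrm{cone}(V(D))$. Hence*
$$g(D)=f(V(D))+h(D),\qquad\text{where } h(D)=\sum_{k\ge d+2}|S_k|$$
*is nondecreasing in $D$.*

*Proof.* Let $X$ be the union of the seed and $\mathrm{cone}(V(D))$. Seed vertices have degree at least $2d$ in $X$. Every other vertex of $X$ has $d$ outgoing edges in $X$, and also an incoming or inserted edge in $X$. So $X\subseteq C^{d+1}(G+D)$.

If the inclusion were strict, take the youngest core vertex outside $X$. It has no inserted edge and no incoming edge from the core, so its degree in the core is at most $d$, a contradiction. Taking $D=\emptyset$ shows that $C^{d+1}(G)$ is the seed. Finally, $C^d(G)=V$. □

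**Lemma 3.6.** *Whp $h(D)=O(bL)$ for all $|D|\le b$.*

So the gain is a coverage function up to an error $o(z)$. The classical analysis of coverage [18] gives only the ratio $1-1/e$. To reach ratio 1 we need the shape of $f$.

Let $Y_i(A)$ be the number of edges from $\mathrm{cone}(A)\cap(i,n]$ to $[1,i]$. Put $\alpha=1/\gamma-1=(d-1)\rho/\theta$. For a constant $M$, let $x=\lfloor Mz\rfloor$ and define the **weight**

$$w(A)=M^{\alpha}\,Y_x(A)/z .$$

Both $f$ and $w$ are coverage functions, so they are monotone and submodular.

**Theorem 3.7.** *Fix $\varepsilon>0$ and an integer $H\ge1$. For every sufficiently large constant $M$, the following hold whp.*

*(a) If $a\in\{b,2b,4b\}$ and $|A|\le a$, then $w(A)\le(1+\varepsilon)a/(2b)$.*

*(b) If $|A|\le4b$, then $|f(A)/(\kappa z)-w(A)^{\gamma}|\le\varepsilon$.*

*(c) Some set $B$ of $2Hb$ vertices has $w(B)\ge(1-\varepsilon)H$.*

Lemma 3.6 and Theorem 3.7 are proved in Appendix A.

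## 4 Greedy Selection of Edges

### 4.1 Static Networks

*Proof of Theorem 2.1.* We first bound OPT. Clearly $|S_1|\le2b$. Let $S=C^{K+1}(G+D)$. By Lemma A.2, whp for all $D$ the set $S$ has size $o(n)$ and spans at most $\frac54|S|$ edges of $G$. Since $K+1\ge3$, we get $3|S|\le\frac52|S|+2b$, so $|S|\le4b$. The total gain at levels above $K$ is at most the degree sum of $(G+D)[S]$, which is at most $12b$. Theorem 3.3 and Lemma 3.2 now give

$$\mathrm{OPT}\le14b+\frac{(2+K\varepsilon)\,bL}{I_K-\varepsilon}.$$

For the lower bound, take the $K$-cascades of Theorem 3.4, of size $s=\lfloor(1-\varepsilon)L/I_K\rfloor$. Suppose $g(D_j)<2bs$. Since $bL^2\ge2bs+2$, two of these cascades are disjoint from $C^K(G+D_j)$. Their leaders are not adjacent in $G+D_j$, since otherwise both cascades would lie in that core. Joining them gains at least $2s$.

So each greedy step gains at least $2s$ until the total reaches $2bs$. Hence $\mathrm{GRD}\ge2bs$. Let $\varepsilon\to0$. □

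### 4.2 Growing Networks

Put $F_j=g(D_j)/(\kappa z)$.

**Lemma 4.1.** *Fix $\eta,\varepsilon>0$. Let $r=r(n)$ be an integer with $\eta b\le r\le b$, and put $\sigma=r/b$. Whp, for all $j<b$,*
$$F_{j+1}-F_j\ge\frac1r\Big[(F_j^{1/\gamma}+\sigma)^{\gamma}-F_j-\varepsilon\Big]. \tag{2}$$

*Proof.* Apply Theorem 3.7 with a small error $\varepsilon'$ and a large $H$. Split $B$ into pairs, and group the pairs into $\lceil H/\sigma\rceil\le(H+1)/\sigma$ blocks of at most $r$ pairs each. Let $A=V(D_j)$, so $w(A)\le2$. By submodularity of $w$, some block $B'$ satisfies

$$w(A\cup B')-w(A)\ge\sigma\,\frac{(1-\varepsilon')H-2}{H+1}.$$

The right side can be made arbitrarily close to $\sigma$. By Theorem 3.7(b) and Lemma 3.6, $|F_j-w(A)^\gamma|\le2\varepsilon'$. Apply Theorem 3.7(b) to $A\cup B'$ and use uniform continuity. For suitable $\varepsilon'$ and $H$, the quantity $(f(A\cup B')-f(A))/(\kappa z)$ is at least the bracket in (2).

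We may assume the bracket is positive. By submodularity of $f$, some pair $\{u,v\}$ in $B'$ achieves at least a $1/r$ fraction of this increase. It remains to find a non-edge that does as well.

If $uv$ is a non-edge of $G+D_j$, use it. It cannot belong to $D_j$, because the increase is positive. So suppose $uv$ is an edge of $G$, with $v$ younger. Then $\mathrm{cone}(u)\subseteq\mathrm{cone}(v)$, and $v$ is a non-seed vertex outside $\mathrm{cone}(A)$. The youngest vertex whose cone contains $v$ has no incoming edge and is not in $A$. It therefore has degree $d$, and we join it to any non-neighbor.

Since $h$ is monotone, the chosen edge raises $g$ by at least as much as it raises $f$. □

*Proof of Theorem 2.2.* Lemmas 3.5 and 3.6 and Theorem 3.7(a,b) give $\mathrm{OPT}\le(1+o(1))\kappa z$ whp. For the lower bound we pass to subsequences, so that either $b$ is constant or $b\to\infty$.

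If $b$ is constant, take $r=1$. Then (2) reads $F_{j+1}\ge(F_j^{1/\gamma}+1/b)^\gamma-\varepsilon$. Iterate $b$ times and let $\varepsilon\to0$ to get $F_b\ge1-o(1)$.

If $b\to\infty$, fix a small $\eta$ and take $r=\lceil\eta b\rceil$ and $\varepsilon=\gamma\eta^2/4$. Put

$$\ell(t)=(\sigma+(1-\eta)t)^\gamma-\sigma^\gamma .$$

We show by induction that $F_j\ge\ell(j/b)$. Let $t=(j+1)/b$. If $F_j\ge\ell(t)$, there is nothing to prove. Otherwise $F_j^{1/\gamma}\le(1-\eta)t$, and (2) and concavity give

$$b(F_{j+1}-F_j)\ge\gamma(\sigma+(1-\eta)t)^{\gamma-1}-\frac{\varepsilon}{\sigma}\ge\ell'(t)+\frac{\gamma\eta}{4}\ge\ell'(j/b)$$

for large $b$. Since $\ell$ is concave, this completes the induction. Thus $F_b\ge\ell(1)=1-\eta^\gamma-o(1)$. Let $\eta\to0$. □

### 4.3 A Faster Algorithm for Growing Networks

By Lemmas 3.5 and 3.6, only the set of endpoints matters to first order. We may therefore choose vertices and pair them afterwards.

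**Algorithm 1:** Endpoint Greedy $(G,b)$

```
1  A ← ∅
2  repeat 2b times: add to A a vertex v maximizing f(A ∪ {v}) − f(A)
3  return any perfect matching on A
```

**Theorem 4.2.** *Under the assumptions of Theorem 2.2, and given the arrival order, whp Algorithm 1 returns $b$ non-edges of gain $(1-o(1))\mathrm{OPT}$ in time $O(n^{2-\gamma}\ln n)$.*

*Proof.* Since $f(A)=o(n)$, every chosen vertex has positive marginal value. It has no incoming edge, because a younger neighbor would have larger marginal value. So the chosen vertices are pairwise nonadjacent. The argument of Section 4.2 applies to $f$, with single vertices in place of pairs and $2b$ steps in place of $b$.

By Theorem 3.7 with $b=1$, every single-vertex cone has size $O(n^{1-\gamma}\ln n)$. Compute all these cones, and list for each vertex the cones that contain it. Keep the marginal values in a bucket queue. When a vertex is first covered, decrement the values on its list. The total work is linear in the total size of the cones. □

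## 5 Comparison with Other Approaches

**Leader-centric insertion.** The algorithm LCGI of [1] joins a leader to vertices already in the target core. In the growing model, one end of every such edge adds nothing to the cone.

**Corollary 5.1.** *Under the assumptions of Theorem 2.2, consider any algorithm in which each edge, when inserted, has an endpoint in the current $(d+1)$-core. Whp its gain is at most $(2^{-\gamma}+o(1))\mathrm{OPT}$.*

*Proof.* By Lemma 3.5, the final cone is generated by at most $b$ vertices. Apply Theorem 3.7(a) with $a=b$, then Theorem 3.7(b) and Lemma 3.6. □

For $d=2$ and $\delta=0$, this ratio is about $0.63$.

**$k$-core maximization.** One objection in [1] to maximizing a single core is that $k$ must be chosen by hand. In our two models the right choice is $k=K$ and $k=d+1$, respectively.

**Corollary 5.2.** *Under the assumptions of Theorem 2.1, $\max_{|D|\le b}|S_k|=(1+o(1))\,2bL/I_k$ whp for each $2\le k\le K$. Under those of Theorem 2.2, $\max_{|D|\le b}|S_{d+1}|=(1+o(1))\kappa z$ whp.*

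*Proof.* The first claim follows from Lemma 3.2 and Theorems 3.3 and 3.4. The second follows from Theorem 2.2 and Lemmas 3.5 and 3.6. □

*Remark 5.3 (simple graphs).* Make $\mathrm{PA}(n,d,\delta)$ simple by redirecting repeated edges to arbitrary other older vertices. Theorem 2.2 still holds if whp $o(b)$ edges are redirected.

To see this, let $Z$ be the set of new targets. The new cone of $A$ lies between $\mathrm{cone}(A)$ and $\mathrm{cone}(A\cup Z)$, and $f(Z)=o(z)$ by Theorem 3.7 with a budget $o(b)$. The proof of Lemma 3.6 applies with $V(D)\cup Z$ in place of $V(D)$. So Section 4.2 is unchanged.

## 6 Conclusions

For every sublinear budget, we determined the optimal coreness gain to first order on noncritical sparse Erdős–Rényi graphs and on preferential attachment multigraphs. The two laws are very different, yet the same greedy algorithm attains both.

The results are asymptotic and specific to these models. They do not cover linear budgets, critical mean degrees or static heavy-tailed graphs. They are compatible with the finding of [1] that single-edge insertion can do poorly on particular data sets.

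## A Proofs of Theorems

### A.1 Static Networks

When $k$ is fixed we drop it from $p,\pi,\varphi,I$. We write $C=C^k(G)$, $\lambda=cp$ and $\mu=c\varphi=\lambda(1-\pi)$. Let $W(G)$ be the set of leaders of $k$-cascades in $G$.

**Lemma A.1.** *For $2\le k\le K$ we have $(k-1)\pi_k<1$. A Galton–Watson tree with offspring law $\mathrm{Bin}(k-1,\pi_k)$ has exactly $s$ vertices with probability $e^{-I_ks+o(s)}$. Moreover $I_2\ge\dots\ge I_K>0$.*

*Proof.* As a function of $\lambda$,

$$\frac1\pi=\sum_{j\ge0}\frac{\lambda^j}{k(k+1)\cdots(k+j-1)}. \tag{3}$$

The function $\Phi(\lambda)=\lambda/\Pr[\mathrm{Po}(\lambda)\ge k-1]$ satisfies $\lambda\Phi'/\Phi=1-(k-1)\pi$, which increases in $\lambda$ by (3). Suppose this expression were nonpositive at the largest root of $\Phi=c$. Then $\Phi\ge c$ on both sides of that root, contradicting $c>c_k$. Hence $(k-1)\pi_k<1$, and the AM–GM inequality gives $I_k>0$.

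By the Otter–Dwass formula, the probability of size $s$ is $\frac1s\Pr[\mathrm{Bin}((k-1)s,\pi_k)=s-1]$. Stirling's formula gives the rate (1).

Finally, $p_k$ decreases in $k$, so $\pi_k$ increases in $k$ by (3). The trees therefore increase stochastically with $k$, and their tail rates $I_k$ are nonincreasing. □

We use the standard fact that $G$ converges locally in probability to the Galton–Watson tree with offspring law $\mathrm{Po}(c)$. In a rooted tree, use the following terms.

- Every vertex is **0-live**. A vertex is **$R$-live** if at least $k-1$ of its children are $(R-1)$-live.
- A vertex is **live** if it is $R$-live for all $R$. This holds exactly when it has at least $k-1$ live children.
- A vertex is **critical** if it has exactly $k-1$ live children.

In the Poisson tree, the probability $p^{(R)}$ of being $R$-live decreases to $p$. The probability of being critical is $p\pi$.

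If the root is critical, let $T$ be its component in the set of critical vertices. Then $T$ is distributed as the tree of Lemma A.1, so it is finite.

A vertex with $k$ live children lies in the $k$-core of the tree, and every non-root vertex of that core is live. So the root is in the core with probability $\varphi$. If the root is critical, induction from the root shows that $T$ avoids the core. The live children of vertices of $T$ that are not in $T$ lie in the core. Thus $T$ is a $k$-cascade led by the root.

**Lemma A.2.** *Let $G=G(n',c/n)$ with $n'=n-o(n)$. Let $\xi=o(n)$ and fix $\eta>0$. Whp:*

*(i) for $2\le k\le K+1$ and all $|D|\le b$, we have $|C^k(G+D)|\le(\varphi_k+\eta)n$;*

*(ii) for $2\le k\le K$ and all $S\subseteq V\setminus C$ with $|S|\le\xi$, we have $|W(G-S)|\ge(p\pi-\eta)n$;*

*(iii) every set of $s\le\xi$ vertices spans at most $(1+\eta)s$ edges.*

*Proof.* First, small sets have small neighborhoods. For any set $X$ and any $\Delta$, the number of vertices within distance $R$ of $X$ is at most $\Delta|X|$ plus the number of vertices whose $2R$-ball has more than $\Delta$ vertices. By local convergence, the second term is an arbitrarily small fraction of $n$ when $\Delta$ is large.

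Let $V_R$ be the set surviving $R$ rounds of simultaneously deleting all vertices of degree below $k$. Membership in $V_R$ depends only on the $R$-ball. So $|V_R|/n$ converges in probability to a limit, and this limit decreases to $\varphi_k$ as $R\to\infty$. Inserting $D$ changes $V_R$ only within distance $R$ of $V(D)$. This proves (i).

We have $C\subseteq V_R$ and $|C|/n\to\varphi$, so $V_R\setminus C$ is an arbitrarily small fraction of $V$ for large $R$. Hence $G$ marked with its core converges locally in probability to the tree marked with its core, as in [10, 11]. By the discussion above, for large $R$, whp at least $(p\pi-\eta/2)n$ vertices lead a cascade of size at most $R$. Only $o(n)$ of them are within distance $R$ of $S$. The others remain leaders in $G-S$, whose $k$-core is still $C$. This proves (ii).

For (iii), let $m_s=\lfloor(1+\eta)s\rfloor+1$. The expected number of violating sets is at most

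$$\sum_{s\le\xi}\binom ns\binom{\binom s2}{m_s}\Big(\frac cn\Big)^{m_s}\le\sum_{1\le s\le\xi}\big(O(1)(s/n)^\eta\big)^s=o(1).\qquad\square$$

**Proof of Theorem 3.3.** Fix a small $\eta>0$. By Lemma A.2(i), there is $\xi=o(n)$ such that whp $|S_k|\le\xi$ for all $D$. Suppose some $D$ violates the theorem. Write $S=S_k$, $s=|S|$ and $r=r_k\le2b$. Then $s\ge\varepsilon bL/I$, so $b=o(s)$.

*Step 1: the structure of $S$.* Choose a rooted spanning forest of $G[S]$ with $r$ trees. Let $a_v$ be the number of children of $v$ in this forest. Let $j_v\le k-1$ be the number of $G$-neighbors of $v$ in $C$, and put $t_v=a_v+j_v$.

When $G$ is peeled down to $C$, each vertex of $S$ is removed with at most $k-1$ remaining neighbors. So the edges inside $S$ and the edges from $S$ to $C$ number at most $(k-1)s$ in total. In particular $\sum_v t_v\le(k-1)s$.

On the other hand, each $v\in S$ has degree at least $k$ in $(G+D)[C\cup S]$. Thus $k-1-t_v$ is at most the number of edges at $v$ that are inserted or are non-forest edges of $G[S]$. By Lemma A.2(iii), there are $o(s)$ such edges. Together these facts give

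$$\sum_{v\in S}|t_v-(k-1)|\le\eta s. \tag{4}$$

Next, no vertex of $S$ is adjacent in $G$ to $W(G-S)$. Otherwise we could add that leader's cascade to $C\cup S$ and obtain a larger set of minimum degree at least $k$ in $G+D$.

Finally, $C^k(G-S)=C$. So, outside an event of probability $o(1)$,

$$\big||C^k(G-S)|-\varphi n\big|\le\eta n,\qquad |W(G-S)|\ge(p\pi-\eta)n. \tag{5}$$

*Step 2: counting.* We bound the expected number of forests with these properties. Fix a rooted forest on a set $S$, and numbers $j_v\le k-1$. Expose $G-S$ and suppose (5) holds.

The forest is present with probability $(c/n)^{s-r}$. Independently for each $v\in S$, consider the event that $v$ has exactly $j_v$ neighbors in $C^k(G-S)$ and none in $W(G-S)$. Since $c(\varphi+p\pi)=\lambda$, this event has probability at most

$$e^{-\lambda+O(\eta)}\mu^{j_v}/j_v! .$$

A labelled rooted forest can be ordered in $r!\prod a_v!$ ways. An ordered forest is determined by its labels and its sequence $(a_v)$ in breadth-first order. So the expected count is at most

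$$\frac{n^r}{r!}\,c^{s-r}e^{-\lambda s+O(\eta s)}\sum_{(a_v,j_v)}\prod_v\frac{\mu^{j_v}}{a_v!\,j_v!},$$

where the sum is over sequences satisfying (4) and $\sum a_v=s-r$.

Fix $(t_v)$ and let $t=\sum t_v$. By Vandermonde's identity, the corresponding terms sum to at most

$$\mu^{t-s+r}\binom{t}{s-r}\Big/\prod_v t_v! .$$

Let $o_\eta(1)$ denote a quantity tending to zero with $\eta$. By (4), there are $e^{o_\eta(1)s}$ sequences $(t_v)$. Each has $|t-(k-1)s|\le\eta s$ and $\prod t_v!\ge(k-1)!^{\,s}k^{-\eta s}$. Since $r=o(s)$, the expected count is at most

$$\frac{n^r}{r!}\left[\frac{c\,e^{-\lambda}\mu^{k-2}}{(k-1)!}\cdot\frac{(k-1)^{k-1}}{(k-2)^{k-2}}\right]^se^{o_\eta(1)s}.$$

Since $c\,e^{-\lambda}\lambda^{k-2}/(k-1)!=\pi$, the bracket equals $e^{-I}$. Also $n^r/r!\le(en/r)^r\le e^{rL+b}$.

Choose $\eta$ so that the $o_\eta(1)$ term is at most $\varepsilon/2$. As $(I-\varepsilon)s>rL+\varepsilon bL$, the expected count is at most $\exp(b-\varepsilon bL-\varepsilon s/2)$. Its sum over all $s$ and $r\le2b$ is $o(1)$. □

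**Proof of Theorem 3.4.** Put $s=\lfloor(1-\varepsilon)L/I\rfloor$. Fix a large integer $R$, then a small $\eta>0$, and put $m=s^{R+3}$. A local search can certify that a vertex is outside the core, but not that it is inside. We therefore search a small part of the graph and obtain core membership from the unexposed remainder.

*Step 1: a trial on the Poisson tree.* To **expand** a vertex is to reveal its children. To **test** $v$ is to expand $v$ and all its descendants within distance $R$. This determines which children of $v$ are $R$-live. The vertex **passes** if exactly $k-1$ of them are, and then we test those $k-1$ children.

A trial starts by testing the root. It aborts if it needs more than $ks$ tests or finds a vertex with more than $s$ children. For large $s$ it sees at most $m$ vertices.

After a trial that does not abort, mark each unexpanded vertex that it has seen, independently with probability $q$. Recursively mark each expanded vertex that has at least $k-1$ marked children. The trial **succeeds** if exactly $s$ vertices pass and every other tested vertex has at least $k$ marked children.

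For $q=p$, we may take the marked vertices to be the live ones. Consider the event that the root is critical, $|T|=s$, and every $R$-live child of a vertex of $T$ is live. Non-live children form independent Poisson families, so by Lemma A.1 this event has probability

$$\exp\big(-(I+c(p^{(R)}-p))s+o(s)\big).$$

On this event the passing vertices are exactly those of $T$, and the trial succeeds unless it finds a vertex with more than $s$ children. The latter has probability at most $m\Pr[\mathrm{Po}(c)>s]=e^{-\Omega(s\ln s)}$.

Success is increasing in the marks, and it is certified by at most $k^{R+2}s$ marked unexpanded vertices. Lowering $q$ to $p-3\eta$ therefore multiplies the success probability by at least $(1-3\eta/p)^{k^{R+2}s}$. With this $q$, and suitable $R$ and $\eta$, the success probability is at least $e^{-(1-\varepsilon/2)L}$.

*Step 2: trials in the graph.* Run $N=\lfloor n/m^3\rfloor$ trials in $G$, each from a vertex not yet seen. To expand $v$, expose its unexposed pairs one at a time. Abort at once on finding an $(s+1)$-st child or a new edge to a vertex already seen. In a trial that does not abort, all $G$-neighbors of an expanded vertex are its tree neighbors.

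At most $n/m^2$ vertices are ever seen. Given the past, an expansion yields exactly $a\le s$ children without aborting with probability at least

$$\binom{\lceil n-n/m^2\rceil}{a}\Big(\frac cn\Big)^a\Big(1-\frac cn\Big)^n\ge\Pr[\mathrm{Po}(c)=a]\,(1-2m^{-2})^a\,(1-O(1/n)).$$

Here we used that $m$ is at most polylogarithmic in $n$. So each non-aborted outcome has at least half its probability on the tree.

Assign the marks by independent coins with $q=p-3\eta$. The number of successes then dominates a binomial variable with mean

$$\tfrac12Ne^{-(1-\varepsilon/2)L}=\Omega\big(b\,e^{\varepsilon L/2}/m^3\big).$$

As $m$ is polynomial in $L$, whp there are at least $bL^2$ successes.

*Step 3: realizing the marks.* Let $U$ be the set of vertices whose expansion was begun. Given the exploration, $G-U$ is a fresh random graph on $n-o(n)$ vertices. By Lemma A.2(ii) and the core size theorem, the set

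$$Q=C^k(G-U)\cup W(G-U)$$

has size at least $(p-2\eta)n$ whp. By symmetry, $Q$ is uniform among the subsets of $V\setminus U$ of its size. We may therefore couple the coins with $G-U$ so that whp every marked unexpanded vertex lies in $Q$.

Consider a successful trial, and a tested vertex $y$ that did not pass. Take $y$ and the descendants that certify $k$ of its marked children. Add $C^k(G-U)$, and add a cascade in $G-U$ for each certifying leaf in $W(G-U)$. Each such leaf gains its parent as an extra neighbor. The resulting set has minimum degree at least $k$, so $y\in C$. Hence the passing vertices satisfy the degree conditions of Definition 3.1.

It remains to show that they avoid $C$. By induction on $j$, a non-root vertex in $C$ is $j$-live whenever all its descendants at depths $0,\dots,j-1$ are expanded. So a passing vertex has at most $k-1$ children in $C$. Thus the root is not in $C$, and by induction from the root no passing vertex is in $C$.

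Each success gives a $k$-cascade of size $s$, and these cascades are disjoint. □

### A.2 Growing Networks

We use the Pólya urn representation of [16]. Let $i$ be a non-seed vertex. Just after $i$ has sent its edges, its attachment weight is $\rho$ and the total weight of $[1,i]$ is $\theta i$. Among later edges that land in $[1,i]$, the choice between $i$ and $[1,i-1]$ is a Pólya urn. An edge from $j$ can be generated by consulting independent urns $j-1,j-2,\dots$ in turn.

By de Finetti's theorem, there are independent variables $\psi_i\sim\mathrm{Beta}(\rho,\theta i-\rho)$ with the following property. Given $\psi$, each edge independently scans down from its origin and, on reaching $i$, stops there with probability $\psi_i$.

Put $\chi=\rho/\theta$, so that $\alpha=(d-1)\chi$. The Beta moments give

$$\mathbb E\psi_i=\chi/i,\qquad \mathbb E\psi_i^2=O(i^{-2}),\qquad \mathbb Ee^{t\psi_i}\le\Big(1-\frac t{\theta i}\Big)^{-\rho}\quad(0\le t<\theta i). \tag{6}$$

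Also, $\theta i\psi_i$ converges in law to $\mathrm{Gamma}(\rho)$. For deterministic $i_1>i_0\to\infty$, Chebyshev's inequality gives, whp,

$$\sum_{i_0<i\le i_1}\psi_i=\chi\ln(i_1/i_0)+o(1). \tag{7}$$

For a fixed set $A$, reveal its cone in the order $n,n-1,\dots$. On reaching $i$ there are $Y_i$ **pending** edges. Of these, $Z_i\sim\mathrm{Bin}(Y_i,\psi_i)$ land at $i$. With $J_i=\mathbf 1[Z_i\ge1\text{ or }i\in A]$,

$$Y_n=0,\qquad Y_{i-1}=Y_i-Z_i+dJ_i,\qquad f(A)=\sum_iJ_i. \tag{8}$$

The variable $\psi_i$ is independent of everything revealed above $i$.

For $b\le a\le4b$, there are at most $(en/a)^a\le e^{a(L+1)}$ sets of size at most $a$.

**Proof of Lemma 3.6.** Fix $A$ with $|A|\le4b$. Scanning downwards, call a non-seed vertex **active** if it is in $A$ or receives at least two edges from younger active vertices. Put $s=\lceil5bL\rceil$.

Until $s$ active vertices outside $A$ have been found, at most $2ds$ edges from active vertices are pending. By (6), the conditional probability that $i\notin A$ is active is then at most $c's^2/i^2$, for a constant $c'\ge1$. Let $i_0=\lceil e^2c's\rceil$. The probability of finding $s$ such vertices above $i_0$ is at most

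$$\frac1{s!}\Big(\sum_{i>i_0}\frac{c's^2}{i^2}\Big)^s\le e^{-s}.$$

By a union bound, whp every such $A$ has $O(bL)$ active vertices.

Now take $A=V(D)$ and $S=C^{d+2}(G+D)$. By downward induction, every non-seed vertex of $S$ is active, so $|S|=O(bL)$. The set $S$ spans at most $d|S|+b$ edges of $G+D$. Hence $h(D)\le2(d|S|+b)=O(bL)$. □

**Proof of Theorem 3.7(a).** This part holds for every constant $M\ge1$. Condition on $\psi$ satisfying (7) for the interval $(x,n]$, and fix $A$.

Let every edge that lands create $d$ new edges of its own. This defines the chain

$$\tilde Y_n=0,\qquad \tilde Y_{i-1}=\tilde Y_i+(d-1)\tilde Z_i+d\,\mathbf 1[i\in A],\qquad \tilde Z_i\sim\mathrm{Bin}(\tilde Y_i,\psi_i).$$

It can be coupled with (8) so that $Y_i\le\tilde Y_i$ and $Z_i\le\tilde Z_i$. Then also $|\mathrm{cone}(A)\cap(x,n]|\le a+\tilde Y_x$.

For $t>0$, set $u_x=e^t$ and $u_i=(1-\psi_i)u_{i-1}+\psi_iu_{i-1}^d$. This sequence is increasing, and

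$$\mathbb E\big[u_{i-1}^{\tilde Y_{i-1}}\mid\tilde Y_i\big]=u_i^{\tilde Y_i}\,u_{i-1}^{d\mathbf 1[i\in A]}.$$

Hence $\mathbb Ee^{t\tilde Y_x}\le u_n^{da}$.

Put $v_i=1-u_i^{-(d-1)}$. Bernoulli's inequality gives $v_i\le(1+(d-1)\psi_i)v_{i-1}$. Since $v_x\le(d-1)t$, equation (7) yields

$$v_n\le(1+o(1))(d-1)\,t\,(n/x)^\alpha .$$

Choose $t=(x/n)^\alpha/((d-1)(1+\varepsilon/4))$. Then $v_n$ is bounded away from 1, so $u_n=O(1)$. By Markov's inequality,

$$\Pr\Big[\tilde Y_x>(1+\tfrac\varepsilon2)(d-1)aL(n/x)^\alpha\Big]\le\exp\Big(O(a)-\frac{1+\varepsilon/2}{1+\varepsilon/4}\,aL\Big).$$

This survives the union bound over $A$. Since $2(d-1)bL(n/x)^\alpha=(1+o(1))zM^{-\alpha}$, part (a) follows.

Taking a small $\varepsilon$, we also see that whp all $|A|\le4b$ satisfy

$$w(A)\le3,\qquad|\mathrm{cone}(A)\cap(x,n]|\le3zM^{-\alpha}. \tag{9}$$

□

**Proof of Theorem 3.7(b).** Follow (8) for $i=tz$ with $t\in[1/M,M]$, without conditioning on $\psi$. Write $Y_i=yz$, and work on the event $w(A)\le3$. Then $y$ is bounded throughout, since $Y_i\le Y_x+dMz$.

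For $i\notin A$, the conditional mean of $Z_i$ is $\chi y/t$. By the Gamma limit, the conditional mean of $J_i$ is, uniformly,

$$1-\mathbb E(1-\psi_i)^{yz}=q(t,y)+o(1),\qquad q(t,y)=1-\Big(1+\frac y{\theta t}\Big)^{-\rho}.$$

The steps with $i\in A$ change the cumulative drifts by $O(b)=o(z)$.

By (6), the variables $Z_i$ have a uniformly bounded conditional exponential moment. There are $O(z)$ steps. So for each fixed $\eta>0$, the exponential martingale inequality shows that the martingale parts of $Y_i$ and $\sum J_i$ stay below $\eta z$ in absolute value, except with probability $e^{-\Omega(z)}$. Since $bL=o(z)$, whp this holds for all $A$ at once.

By Gronwall's inequality, $Y_{\lfloor tz\rfloor}/z$ is then within $o(1)$, uniformly in $t$ and $A$, of the solution of

$$y'=\chi y/t-d\,q(t,y),\qquad y(M)=w(A)M^{-\alpha}.$$

The number of cone vertices in this range is $z\int_{1/M}^Mq(t,y(t))\,dt+o(z)$.

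To solve the equation, put $v=1+y/(\theta t)$. Since $1-\chi=d/\theta$, we have $tv'=-(d/\theta)(v-v^{-\rho})$. Therefore

$$v^{\rho+1}=1+\Lambda t^{-1/\gamma},\qquad \Lambda=M^{1/\gamma}\Big[\Big(1+\frac{w(A)}{\theta M^{1/\gamma}}\Big)^{\rho+1}-1\Big].$$

As $M\to\infty$, we have $\Lambda\to(\rho+1)w(A)/\theta$ uniformly for $w(A)\le3$. Also $q=1-(1+\Lambda t^{-1/\gamma})^{-\beta}$. Writing $(1+u)^{-\beta}=\mathbb Ee^{-uX}$ with $X\sim\mathrm{Gamma}(\beta)$, we obtain

$$\int_0^\infty\big(1-(1+\Lambda t^{-1/\gamma})^{-\beta}\big)\,dt=\Gamma(1-\gamma)\,\mathbb E(\Lambda X)^\gamma=\Lambda^\gamma\,\frac{\Gamma(1-\gamma)\Gamma(\beta+\gamma)}{\Gamma(\beta)}.$$

So the integral over $[1/M,M]$ tends uniformly to $\kappa\,w(A)^\gamma$ as $M\to\infty$. By (9), the vertices outside the range contribute at most $z/M+3zM^{-\alpha}$. Taking $M$ large proves (b). □

**Proof of Theorem 3.7(c).** We first find vertices whose cones grow unusually fast at the start. We then show that this advantage persists.

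*Step 1: fast starts.* Fix a small $\eta>0$ and put

$$x_0=\lfloor\eta n\rfloor,\quad x_1=\lfloor(1-\eta)n\rfloor,\quad \tau=-\ln\Big(1-\Big(\frac\eta{1-\eta}\Big)^{\alpha}\Big),\quad j=\Big\lfloor\frac{(1-\eta)L}\tau\Big\rfloor .$$

Condition on $(\psi_i)_{i>x_0}$. Assume that (7) holds on $(x_0,x_1]$ and $(x_0,n]$, and that $\sum_{i>x_0}\psi_i^2\le\sqrt L/n$. These conditions hold whp.

Let $P_i=\prod_{x_0<l\le i}(1-\psi_l)$ and $\omega_i=(d-1)\psi_iP_i^{d-1}$. Then $P_n=\eta^\chi+o(1)$. Since $\omega_i=P_{i-1}^{d-1}-P_i^{d-1}+O(\psi_i^2)$, telescoping gives

$$\sum_{x_0<i\le x_1}\omega_i=e^{-\tau}+o(1). \tag{10}$$

By Cauchy–Schwarz, removing any $O(n/L)$ terms changes this sum by $o(1)$.

Run $\lfloor n/L^2\rfloor$ trials from distinct vertices above $x_1$. Each trial explores the cone of its starting vertex down to $x_0$. It stops and fails as soon as one of the following occurs:

- an edge lands above $x_1$, or on a vertex explored in an earlier trial;
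- two edges land on the same vertex;
- a $(j+1)$-st vertex is hit.

It succeeds if it reaches $x_0$ with exactly $j$ hits. The trials explore $O(n/L)$ vertices in total, and the edges leaving unexplored vertices are independent of the past.

Fix unexplored vertices $i_1>\dots>i_j$ in $(x_0,x_1]$. Just before the $l$-th hit there are $d+(d-1)(l-1)\ge(d-1)l$ pending edges. So a trial succeeds with exactly these hits with probability at least

$$P_n^d\prod_{l=1}^j(d-1)\,l\,\psi_{i_l}P_{i_l}^{d-1}=P_n^d\;j!\prod_{l=1}^j\omega_{i_l}.$$

Sum over the choices of hits and use (10). Given the past, each trial succeeds with probability at least

$$P_n^d\,(e^{-\tau}-o(1))^j\ge e^{-(1-\eta/2)L}.$$

The number of successes dominates a binomial variable with mean $\Omega(b\,e^{\eta L/2}/L^2)$. So whp there are at least $2Hb$ successes. Let $B$ consist of the starting vertices of the first $2Hb$. Their cones are disjoint above $x_0$, so $Y_{x_0}(B)=2Hb(d+(d-1)j)$. Therefore

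$$Y_{x_0}(B)\,x_0^\alpha=(1+o(1))\,Hz^{1+\alpha}\cdot\frac{(1-\eta)\eta^\alpha}{\tau}. \tag{11}$$

The last factor is at most 1, and it tends to 1 as $\eta\to0$.

*Step 2: typical growth afterwards.* The trials reveal nothing about $\psi_i$ for $i\le x_0$, or about where edges land within $[1,x_0]$. So from $x_0$ downwards, $Y_i=Y_i(B)$ follows (8). By (6),

$$Y_i\Big(1+\frac\alpha i\Big)-O\Big(\frac{Y_i^2}{i^2}\Big)\le\mathbb E[Y_{i-1}\mid Y_i]\le Y_i\Big(1+\frac\alpha i\Big),\qquad \mathrm{Var}(Y_{i-1}\mid Y_i)=O\Big(\frac{Y_i}i+\frac{Y_i^2}{i^2}\Big).$$

For $x\le i\le x_0$, put

$$m_i=Y_{x_0}\prod_{i<l\le x_0}(1+\alpha/l)=(1+o(1))\,Y_{x_0}(x_0/i)^\alpha .$$

Stop the process $Y_i/m_i$, which starts at 1, when it exceeds 2. Its drift is nonpositive. By (11), its total drift has size $O(\sum_{i>x}m_i/i^2)=O(HM^{-1-\alpha})$. Its martingale part has variance

$$O\Big(\sum_{x<i\le x_0}\Big(\frac1{i\,m_i}+\frac1{i^2}\Big)\Big)=O\Big(\frac1{Y_{x_0}}+\frac1x\Big)=o(1).$$

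By Doob's inequality, whp the process is never stopped and $Y_x\ge(1-O(HM^{-1-\alpha})-o(1))\,m_x$. With (11), this gives $w(B)\ge(1-\varepsilon)H$ for small $\eta$ and all large $M$. □

## B Related Work

Bhawalkar et al. [2] introduced the anchored $k$-core problem and proved strong worst-case inapproximability. Chitnis, Fomin and Golovach [3] studied its parameterized complexity and asked about random graphs. Edge insertion for a single $k$ is hard [4, 5], has effective heuristics [5, 6], and is solvable exactly on forests and some other sparse classes [4, 7]. The objective summed over all $k$, and the leader–follower language used here, are taken from [1].

The size of the $k$-core of a random graph was determined in [8]; see also [9]. The description by live and critical vertices in Appendix A.1 is that of [10, 11]. Avalanches caused by random deletions are studied in [12, 13], and the corona clusters of [12] are the deletion analogue of our cascades. Those works describe typical vertices or random perturbations. Theorems 3.3 and 3.4 concern exponentially rare cascades and insertions chosen with full knowledge of the graph.

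Janson [14] and Janson and Lo [15] found the limit law for the number of vertices reachable from the newest vertex, under uniform and preferential attachment respectively. The downward exploration, its early branching phase, the exponent $1-\gamma$ and the constant $\kappa$ come from their analysis of that single vertex. We rederive what we need by the differential equation method [17]. What is added here is the reduction from coreness to cones, the bound on all higher levels, the estimates that are uniform over all sets of $O(b)$ vertices, and the optimality of greedy insertion. The averaging step in Lemma 4.1 is the classical one of [18].
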